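\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MISE}{\mathrm{MISE}}

\begin{document}

\title{Polynomial-time kernel intensity estimation with many Gaussian covariates: the optimal exponent under the hardness of learning with errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a point pattern comes with many covariates, their relevant combinations must be found before kernel smoothing can be used. We study how accurately the intensity can then be estimated in polynomial time. We consider a Poisson process on a cube of volume $m$ in $\R^d$ whose intensity is a bounded $\beta$-H\"older function of $q$ unknown linear combinations of $p$ covariates. The covariates form a stationary Gaussian field with a known, symmetric, finite-range covariance and a variogram of order $|v|^{2\gamma}$. For $q\le d/\gamma$ we define a polynomial-time bandwidth matrix selector based on pairs of neighbouring events. It leads to a kernel estimator whose mean integrated squared error is at most $(p/m)^{\alpha}$, up to logarithms, where $\alpha=2\beta/(4\beta+d/\gamma)$. No condition on the shape of the link is needed. We then prove that $\alpha$ cannot be increased if learning with errors is hard: for $\beta\ge1/2$ and independent covariates of Mat\'ern type, no polynomial-time estimator has error $O(m^{-\alpha-\eta})$ with $\eta>0$, even when $p$ is an arbitrarily small power of $m$. Under these conditions, for one index of differentiable covariates in the plane, the polynomial-time exponent is half of the exponent $2\beta/(2\beta+1)$ reached by exhaustive search.
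\end{abstract}

\section{Introduction}
The first-order intensity is usually the first object to be estimated from a spatial point pattern. The kernel estimator of Diggle (1985) uses only nearby events, so it does not become consistent when the window grows. Covariates remove this obstacle, because distant places with similar covariate values can be pooled. Guan (2008) and Baddeley et al.\ (2012) introduced estimators of this kind, and Borrajo, Gonz\'alez-Manteiga and Mart\'inez-Miranda (2017) gave error expansions and bandwidth selectors for one covariate. With a fixed number of covariates, convergence rates are now known for Bayesian methods, see Giordano et al.\ (2023) and Dolmeta and Giordano (2026). Neural networks are studied by Yara and Terada (2026).

With several covariates, Borrajo et al.\ (2017) either keep the first principal component or borrow a bandwidth matrix from density estimation. They point out that neither device is designed for the problem, and they leave open both the choice of better combinations and the theory of bandwidth matrices. The existing alternatives include inverse regression, see Guan (2008) and, for Gaussian covariate fields, Guan and Wang (2010). It uses the first two moments of the covariates at the events, and so it misses effects that leave those moments unchanged. A search over all combinations misses nothing, but its cost is exponential in the number of covariates.

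For regression on independent Gaussian vectors there is strong evidence that this dilemma is unavoidable. Restricted classes of algorithms need a sample size which is a power of the dimension determined by the link, see Damian et al.\ (2024) and Latourelle-Vigeant and Misiakiewicz (2026). Periodic links are as hard as lattice problems, see Bruna et al.\ (2021), Song et al.\ (2021) and Gupte et al.\ (2022). Dependent or chosen inputs can help. Bshouty et al.\ (2005) learn Boolean functions from correlated pairs of inputs, and Diakonikolas et al.\ (2023) find the relevant directions of a Gaussian multi-index model by querying the gradient of a smoothed link.

Our aim is to find the best exponent of convergence that a polynomial-time estimator can guarantee, over a whole H\"older class of links, from one point pattern with Gaussian covariates. Under the conditions of Corollary \ref{cor}, which include a standard cryptographic hypothesis, it is
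\[
\alpha=\frac{2\beta}{4\beta+d/\gamma}.
\]
The exponent depends on the roughness $\gamma$ of the covariate maps, which plays no role in the bound for exhaustive search. The relevant sample size is also different: it is the number of pairs of neighbouring events. To our knowledge neither the upper nor the lower bound was known.

The upper bound comes from a bandwidth selector that moves from very close pairs to more distant ones. It uses the smoothed gradient matrix of Diakonikolas et al.\ (2023), estimated here from observed pairs, and it follows the structure-adaptive principle of Hristache et al.\ (2001) of stretching a kernel along irrelevant directions. Its analysis needs no eigenvalue gap. The lower bound uses a cosine link, as in Song et al.\ (2021), and the passage from modular to Gaussian samples of Gupte et al.\ (2022). The new difficulty is that independent samples must be turned into a continuous field, which the estimator may inspect anywhere.

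The paper has the following structure. Section 2 recalls the kernel estimator. Section 3 sets up the model and gives the benchmark without a time limit. Section 4 presents the bandwidth selector and its error bound, and Section 5 the lower bound. Section 6 covers clustered processes and Section 7 concludes. The proofs are in the appendices.

\section{Kernel intensity estimation with covariates}
Let $X$ be a point process in $W\subset\R^d$ with intensity $\rho(Y(u))$, where $Y:W\to\R^q$ is known. Let $g^\star$ be the density of the image of Lebesgue measure on $W$ under $Y$. The reweighted estimator of Baddeley et al.\ (2012) and Borrajo et al.\ (2017) is
\begin{equation}\label{eq:rew}
\hat\rho(y)=\sum_{u\in X}\frac{K_h(y-Y(u))}{g^\star(Y(u))},\qquad K_h(y)=h^{-q}K(y/h).
\end{equation}
We are concerned with $Y=A^TZ$, where $Z$ has $p$ components and $A$ is unknown. Choosing $A$ amounts to choosing a $p\times p$ bandwidth matrix that is narrow in $q$ directions and wide in the others, so we treat the two questions together.

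\section{A theoretical framework for many covariates}
Let $W=[0,\ell]^d$ and let $Z:\R^d\to\R^p$ be a continuous, centred, stationary Gaussian field. Its covariance $\Sigma(v)=E[Z(0)Z(v)^T]$ is known and $\Sigma(0)=I$. Its variogram is $\Gamma(v)=I-\Sigma(v)$. Given $Z$, the process $X$ is Poisson on $W$ with intensity
\[
\lambda(u)=\tau f(Z(u)),\qquad f(z)=\rho(A^Tz),
\]
where $\tau\in(0,1]$ is known, $A$ is a $p\times q$ matrix with orthonormal columns, $q<p$, and $\rho:\R^q\to[0,1]$. Fix $\beta,L>0$ and let $l=\lceil\beta\rceil-1$. The class $\F$ consists of those $f$ for which the derivative tensors of $\rho$ of orders $1,\dots,l$ have Euclidean norm at most $L$, and that of order $l$ is $(\beta-l)$-H\"older with constant $L$. The error criterion is
\[
\MISE(\hat\lambda)=\frac{1}{\tau^2|W|}\,E\int_W\{\hat\lambda(u)-\lambda(u)\}^2du .
\]
Two sample sizes appear:
\[
m=\tau|W|\qquad\mbox{and}\qquad m_2=\tau^2|W| .
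\]
They measure the number of events and the number of pairs of events within unit distance. They coincide in the main case $\tau=1$. We assume $m\ge3$.

We write $\preceq$ for the order of symmetric matrices, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the norm of $L^2$ under the standard Gaussian law. We use the following conditions, with constants $c_0\ge1$ and $\gamma\in(0,1]$.
\begin{itemize}
\item[(A.1)] $\Sigma(v)$ is symmetric, and $\Sigma(v)=0$ for $|v|\ge c_0$.
\item[(A.2)] $c_0^{-1}\min(|v|,1)^{2\gamma}I\preceq\Gamma(v)\preceq c_0|v|^{2\gamma}I$ for all $v$.
\item[(A.3)] $\Sigma(v)=r(v)I$ for a fixed correlation function $r$, computable in polynomial time, whose spectral density lies between two positive multiples of $(1+|\xi|)^{-2\nu-d}$, for some $\nu>0$.
\end{itemize}
Condition (A.3) is used only for the computational lower bound. All three hold, with $\gamma=\min(\nu,1)$, when $r$ is a Mat\'ern correlation of smoothness $\nu\ne1$ multiplied by a sufficiently smooth Wendland taper. Linear models of coregionalisation built from finitely many such functions with a common $\gamma$ satisfy (A.1) and (A.2). We put
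\[
D=d/\gamma,\qquad D_*=\max(D,q).
\]
Positive constants $c,C$ may depend on the fixed parameters, but never on $p$, $\tau$, $W$ or $f$.

\begin{theorem}\label{th:stat}
Under (A.1), if $p\le m$ there is an estimator, obtained by exhaustive search, with
\[
\sup_{f\in\F}\MISE(\hat\lambda)\le C(\log m)^{C}\Big(\frac pm+m^{-2\beta/(2\beta+q)}\Big).
\]
If moreover $p\ge C$, every estimator has $\sup_{f\in\F}\MISE(\hat\lambda)\ge c\,p/m$.
\end{theorem}

This benchmark follows from standard arguments, given in Appendix B.

A \emph{polynomial-time estimator} is a randomised algorithm that receives the events and a location $u$, may ask for the value of $Z$ at any locations it chooses, and returns $\hat\lambda(u)$ in time polynomial in $|W|$, $p$ and the number of events. It may evaluate $\Sigma$. In statements about running time the fixed parameters are rational, real numbers are handled to polynomially many bits and, as is customary, rounding errors are not tracked.

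\section{Data-driven bandwidth selection}
Let
\[
k=\lceil\log m\rceil,\qquad \bar\delta=\frac1{8k},\qquad
\delta_0=\Big(\frac p{m_2}\Big)^{2/(4\beta+D_*)},\qquad T=\lceil(q+1)\log_2(1/\delta_0)\rceil .
\]
If $\delta_0>\bar\delta/2$, or if $m$ is below a constant, the bound of Theorem \ref{th:up} holds trivially for $\hat\lambda=0$. We exclude these cases, so that $p\le m$ and $T\le Ck$.

In the slab $\{u\in W:u_1\le\ell/3\}$ we place unit cubes, called cells, at mutual distances at least $c_0$. We group them in $T+1$ batches of $J\ge c|W|/k$ cells each. By (A.1) the data in different cells are independent.

\subsection{A statistic based on pairs of events}
For $0\prec H\preceq I$ let $\varphi_H$ be the density of a centred Gaussian pair $(z,z')$ with standard marginals and $E[zz'^T]=I-H$, and let $E_H$ be the corresponding expectation. The vectors $x=(z+z')/\sqrt2$ and $y=(z-z')/\sqrt2$ are independent, with covariances $2I-H$ and $H$. Define
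\[
\Phi(H)=E_H[f(z)f(z')]=\|f\|_2^2-\tfrac12E_H\{f(z)-f(z')\}^2 .
\]
Thus $\Phi(H)$ is large when $f$ varies little over displacements of size $H$. Its negative gradient is $\Psi(H)=E_H[f(z)f(z')S_H(z,z')]$, where $S_H=-\partial\log\varphi_H/\partial H$, that is,
\[
S_H=\tfrac12\{(2I-H)^{-1}xx^T(2I-H)^{-1}-(2I-H)^{-1}\}-\tfrac12\{H^{-1}yy^TH^{-1}-H^{-1}\}.
\]

Call $H$ \emph{admissible} if $H\succeq\delta_0I$, if $\delta=\|H\|\le\bar\delta$, and if at most $q$ eigenvalues of $H$ differ from $\delta$. For such $H$ put
\[
R=(\delta/c_0)^{1/(2\gamma)},\qquad H_v=\{\Gamma(v)^{-1}+H^{-1}-\delta^{-1}I\}^{-1},
\]
\[
w_v=\varphi_{H_v}/\varphi_{\Gamma(v)},\qquad U_v=H^{1/2}S_{H_v}H^{1/2},
\]
for $R/2\le|v|\le R$. From one batch we compute
\begin{equation}\label{eq:M}
\hat M(H)=\frac1P\sum_{(u,u')}(w_{u'-u}U_{u'-u})\big(Z(u),Z(u')\big).
\end{equation}
The sum runs over the ordered pairs of events that lie in a common cell and satisfy $R/2\le|u'-u|\le R$. The constant $P$ is $\tau^2J$ times the volume of the set of such pairs of locations in one cell.

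\subsection{The selector and the intensity estimator}
Start from $H_0=\delta_0I$. While $\|H_t\|\le\bar\delta$, do the following.
\begin{enumerate}
\item Compute $\hat M(H_t)$ from batch $t+1$. Let $\Pi_t$ be the projection on the eigenvectors of its $q$ largest eigenvalues.
\item Double the bandwidth in the other directions: $\tilde H_t=H_t+H_t^{1/2}(I-\Pi_t)H_t^{1/2}$.
\item Obtain $H_{t+1}$ from $\tilde H_t$ by lowering every eigenvalue that exceeds the $(q+1)$-th smallest one to that value.
\end{enumerate}
We show in Appendix C that the loop ends within $T$ steps. Let $\hat H$ be its last matrix and let $\hat A$ contain orthonormal eigenvectors for the $q$ smallest eigenvalues of $\hat H$.

On the last batch we apply \eqref{eq:rew} to $Y=\hat A^TZ$, with $g^\star$ replaced by its expectation $J\phi$, where $\phi$ is the standard normal density on $\R^q$:
\[
\hat\rho(y)=\frac1{\tau J}\sum_{u}\frac{K_h(y-\hat A^TZ(u))}{\phi(\hat A^TZ(u))},\qquad h=m^{-1/(2\beta+q)} .
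\]
Here $K$ is bounded, is supported in the unit ball, has integral one and has vanishing moments of orders $1,\dots,l$. We truncate $\hat\rho$ to $[0,1]$ and set $\hat\lambda(u)=\tau\hat\rho(\hat A^TZ(u))$ for $u_1>\ell/2$. For the other half of $W$ we repeat the construction with the slab $\{u_1\ge2\ell/3\}$.

\begin{theorem}\label{th:up}
Under (A.1) and (A.2), $\hat\lambda$ is a polynomial-time estimator and
\[
\sup_{f\in\F}\MISE(\hat\lambda)\le C(\log m)^{C}\Big(\frac p{m_2}\Big)^{2\beta/(4\beta+D_*)} .
\]
\end{theorem}

For $\tau=1$ the estimator is therefore uniformly consistent with up to $m/(\log m)^C$ covariates. By Theorem \ref{th:stat}, no estimator is uniformly consistent with $m$ covariates.

\section{Optimality among polynomial-time estimators}
We recall the learning with errors problem. Fix an integer $B\ge1$. For each $n$ let $Q$ be the least prime above $n^{B+2}$, and let $\chi$ be the normal law of mean $0$ and variance $n$, rounded to the nearest integer. An algorithm receives independent samples $(a_i,b_i)\in\mathbb Z_Q^n\times\mathbb Z_Q$ with $a_i$ uniform. In the \emph{null} case $b_i$ is uniform and independent of $a_i$. In the \emph{planted} case $b_i=s^Ta_i+e_i \bmod Q$, where $s\sim\chi^n$ is drawn once and $e_i\sim\chi$.
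\begin{itemize}
\item[(LWE)] For no $B$ is there a randomised polynomial-time algorithm whose acceptance probabilities in the two cases differ by a positive constant for all large $n$.
\end{itemize}
If (LWE) fails, a polynomial-time quantum algorithm approximates the worst-case lattice problems GapSVP and SIVP within polynomial factors. This follows from Regev (2009, Theorem 1.1 and Section 4) and, for secrets drawn from $\chi^n$, from Applebaum et al.\ (2009).

\begin{theorem}\label{th:low}
Assume (A.2), (A.3), (LWE) and $\beta\ge1/2$, and let $\alpha=2\beta/(4\beta+D)$. Fix rational numbers $\kappa>0$ and $\vartheta\in[0,1]$, and let $p=\lceil m^\kappa\rceil$ and $\tau=m^{-\vartheta}$. Then there are no polynomial-time estimator and no $\eta>0$ such that, as $m\to\infty$,
\[
\sup_{f\in\F}\MISE(\hat\lambda)=O\big(m^{-\eta}\,m_2^{-\alpha}\big).
\]
\end{theorem}

The exponent has a simple interpretation. A ripple of frequency $\omega$ in the link has amplitude at most $\omega^{-\beta}$. About $m_2\omega^{-D}$ pairs of events are close enough to share its phase, and each carries information of order $\omega^{-4\beta}$. The theorem shows that when these pairs do not reveal the ripple, the rest of the data cannot be exploited efficiently. For $\vartheta=1$ we have $m_2=1$, and no polynomial rate is attainable, although Theorem \ref{th:stat} is unchanged.

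\begin{corollary}\label{cor}
Assume (A.1) to (A.3), (LWE), $\beta\ge1/2$, $q\le D$ and $\tau=1$. The estimator of Section 4 has maximal error at most $C(\log m)^C(p/m)^\alpha$. If any polynomial-time estimator has maximal error at most $C(\log m)^Cp^am^{-b}$ for all $q<p\le m$, then $b\le\alpha$ and $a\ge b$. In particular $p^am^{-b}\ge(p/m)^\alpha$.
\end{corollary}

Indeed, Theorem \ref{th:low} gives $b-a\kappa\le\alpha$ for all small $\kappa$, and Theorem \ref{th:stat} with $p=m$ gives $a\ge b$. In the plane the condition $q\le D$ always allows two indices, and it allows four when $\gamma=1/2$. The table shows the exponents of $1/m$ for $d=2$, $q=1$ and $\beta=2$, in the limit of small $\kappa$.

\begin{center}
\begin{tabular}{lc}\hline
Exhaustive search & $4/5$\\
Polynomial time, $\tau=1$, differentiable covariates ($\gamma=1$) & $2/5$\\
Polynomial time, $\tau=1$, tapered exponential covariance ($\gamma=1/2$) & $1/3$\\
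Polynomial time, isolated events ($\tau=1/m$) & $0$\\ \hline
\end{tabular}
\end{center}

\section{Further extensions}
One of the simulation models of Borrajo et al.\ (2017) contains an unobserved field, which makes the pattern clustered. Theorem \ref{th:up} tolerates bounded perturbations of this kind. Suppose that $X$ is Poisson given $(Z,\Theta)$, with intensity $\Theta(u)\lambda(u)$. Let $\Theta$ be stationary and independent of $Z$, with mean one and values in $[1/c_0,c_0]$, and let its restrictions to sets at distance at least $c_0$ be independent. Its law need not be known.

The same estimator then satisfies the same bound for $\lambda$. In Appendix C one conditions on $(Z,\Theta)$ in place of $Z$. Each term of the average that defines $M$ is multiplied by $E[\Theta(u)\Theta(u')]\ge c_0^{-2}$, the mean of $\hat\rho$ is unchanged, and the moment bounds change only through their constants.

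\section{Conclusions}
Pairs of neighbouring events allow the relevant combinations of many Gaussian covariates to be selected in polynomial time, uniformly over H\"older links. Under the conditions of Corollary \ref{cor}, the resulting bound is the best of the form $p^am^{-b}$.

Several cases remain open. For $\tau=1$, $q\le D$ and a fixed $\kappa\in(0,1)$, our results place the polynomial-time exponent between $(1-\kappa)\alpha$ and $\alpha$. For $q>D$ the exponents of Theorems \ref{th:up} and \ref{th:low} differ. We have taken $\beta$, $q$ and the law of the covariates as known. Finally, our intensity is bounded, so the infill regime of Borrajo et al.\ (2017) is not covered.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Applebaum, B., Cash, D., Peikert, C. and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}.

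Baddeley, A., Chang, Y.-M., Song, Y. and Turner, R. (2012). Nonparametric estimation of the dependence of a spatial point process on spatial covariates. \emph{Stat. Interface} 5.

Borrajo, M.I., Gonz\'alez-Manteiga, W. and Mart\'inez-Miranda, M.D. (2017). Bootstrapping kernel intensity estimation for nonhomogeneous point processes depending on spatial covariates. arXiv:1703.03213.

Bruna, J., Regev, O., Song, M.J. and Tang, Y. (2021). Continuous LWE. \emph{STOC}.

Bshouty, N., Mossel, E., O'Donnell, R. and Servedio, R. (2005). Learning DNF from random walks. \emph{J. Comput. System Sci.} 71.

Damian, A., Pillaud-Vivien, L., Lee, J.D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.

Diakonikolas, I., Kane, D.M., Kontonis, V., Tzamos, C. and Zarifis, N. (2023). Agnostically learning multi-index models with queries. arXiv:2312.16616.

Diggle, P. (1985). A kernel method for smoothing point process data. \emph{Appl. Statist.} 34.

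Dolmeta, P. and Giordano, M. (2026). Increasing domain asymptotics for covariate-based nonparametric Bayesian intensity estimation with Gaussian and Besov-Laplace priors. arXiv:2605.10225.

Giordano, M., Kirichenko, A. and Rousseau, J. (2023). Nonparametric Bayesian intensity estimation for covariate-driven inhomogeneous point processes. arXiv:2312.14073.

Guan, Y. (2008). On consistent nonparametric intensity estimation for inhomogeneous spatial point processes. \emph{J. Amer. Statist. Assoc.} 103.

Guan, Y. and Wang, H. (2010). Sufficient dimension reduction for spatial point processes directed by Gaussian random fields. \emph{J. R. Stat. Soc. B} 72.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. \emph{FOCS}.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. \emph{Ann. Statist.} 29.

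Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56.

Shearer, J.B. (1985). On a problem of Spencer. \emph{Combinatorica} 5.

Song, M.J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}.

Tropp, J.A. (2015). The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.

van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yara, A. and Terada, Y. (2026). Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552.
\par}

\appendix
\section{Auxiliary results}
\begin{lemma}\label{le:phi}
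Let $f\in\F$ and $0\prec H\preceq H'\preceq I$.
\begin{itemize}
\item[(i)] $0\preceq\Psi(H')\preceq\Psi(H)$, and the range of $\Psi(H)$ lies in the range of $A$.
\item[(ii)] $0\le\Phi(H)-\Phi(H')\le\tr\{\Psi(H)(H'-H)\}$.
\item[(iii)] If $\Pi$ is an orthogonal projection and $H_*=\delta_0\Pi+\bar\delta(I-\Pi)$, then
\[
\|f-E[f(z)\mid\Pi z]\|_2^2\le 8\bar\delta^{-1}\{\Phi(\delta_0I)-\Phi(H_*)\}+C\delta_0^\beta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_j\in(\R^p)^{\otimes j}$ be the symmetric tensor of normalised Hermite coefficients of degree $j$, so that $\sum_j|f_j|^2=\|f\|_2^2$. It lies in the $j$-th tensor power of the range of $A$. Mehler's formula gives
\[
\Phi(H)=\sum_{j\ge0}\langle f_j,(I-H)^{\otimes j}f_j\rangle .
\]
Since $f$ is bounded and $\|I-H\|<1$, both the integral defining $\Phi$ and this series can be differentiated in $H$. Hence
\[
b^T\Psi(H)b=\sum_{j\ge1}j\,\big\langle f_j,\{bb^T\otimes(I-H)^{\otimes(j-1)}\}f_j\big\rangle .
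\]
Tensor products preserve the order of positive semidefinite matrices, which proves (i). Integrating the gradient along the segment from $H$ to $H'$ and using (i) proves (ii).

For (iii) write $I-H_*=(1-\delta_0)\{\Pi+\theta(I-\Pi)\}$. Since $\delta_0\le\bar\delta/2$, we have $\theta\le1-\bar\delta/2$. Also $\{\Pi+\theta(I-\Pi)\}^{\otimes j}\preceq\Pi^{\otimes j}+\theta(I-\Pi^{\otimes j})$, and $(1-\delta_0)^j\ge1/4$ for $j\le1/\delta_0$. Therefore
\[
\Phi(\delta_0I)-\Phi(H_*)\ge\frac{\bar\delta}8\sum_{j\le1/\delta_0}|f_j-\Pi^{\otimes j}f_j|^2 .
\]
The conditional expectation has coefficients $\Pi^{\otimes j}f_j$, so it remains to bound $\sum_{j>1/\delta_0}|f_j|^2$. Let $g$ be the $l$-th derivative tensor of $\rho$. Its coefficients satisfy $|g_{j-l}|^2=|f_j|^2j!/(j-l)!$. For standard normal $\zeta,\zeta'\in\R^q$ with cross-covariance $(1-1/i)I$,
\[
2\sum_j\{1-(1-1/i)^j\}|g_j|^2=E|g(\zeta)-g(\zeta')|^2\le Ci^{-(\beta-l)} .
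\]
Thus $\sum_{j\ge i+l}|f_j|^2\le Ci^{-\beta}$ for every integer $i\ge1$, which gives the required bound.
\end{proof}

We also use the following consequence of Tropp (2015, Theorem II). For independent symmetric random $p\times p$ matrices $\Xi_i$,
\begin{equation}\label{eq:tropp}
E\Big\|\sum_i(\Xi_i-E\Xi_i)\Big\|\le C\Big\{\log(2p)\Big\|\sum_iE\Xi_i^2\Big\|\Big\}^{1/2}+C\log(2p)\big(E\max_i\|\Xi_i\|^2\big)^{1/2}.
\end{equation}

\section{Proof of Theorem \ref{th:stat}}
Write $\|g\|_W^2=|W|^{-1}\int_Wg(Z(u))^2du$ and $\varepsilon=m^{-\beta/(2\beta+q)}$. Cover the links in the supremum norm on a ball of radius $C\sqrt k$, whose complement has Gaussian measure at most $1/m$. By van der Vaart and Wellner (1996, Theorem 2.7.1), an $\varepsilon$-net has logarithmic size at most $Ck^{q/2}\varepsilon^{-q/\beta}$. Cover the matrices $A$ to accuracy $m^{-C}$. This gives a $C\varepsilon$-net $\mathcal G$ of $\F$ in $\|\cdot\|_2$, with values in $[0,1]$ and $\log|\mathcal G|\le Ckp+Ck^{q/2}\varepsilon^{-q/\beta}$.

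Let $\hat g$ minimise $m\|g\|_W^2-2\sum_{u\in X}g(Z(u))$ over $\mathcal G$, and let $g_0\in\mathcal G$ be closest to $f$ in $\|\cdot\|_2$. With $\mathcal N(g)=\sum_{u\in X}g(Z(u))-\int_Wg(Z)\lambda$,
\[
m\|\hat g-f\|_W^2\le m\|g_0-f\|_W^2+2\mathcal N(\hat g-g_0).
\]
For $|g|\le1$ the Poisson exponential formula gives $E[e^{\mathcal N(g)/8}\mid Z]\le e^{m\|g\|_W^2/64}$. Hence
\[
E\max_{g\in\mathcal G}\{\mathcal N(g-g_0)-m\|g-g_0\|_W^2/8\}\le8\log|\mathcal G| .
\]
It follows that $E\|\hat g-f\|_W^2\le3\|g_0-f\|_2^2+32m^{-1}\log|\mathcal G|$, which is the upper bound.

For the lower bound take $\lceil e^{c_1p}\rceil$ unit vectors $a_i$ with pairwise inner products at most $1/2$. Put $f^{(i)}(z)=1/2+\varepsilon_1\sin(a_i^Tz)$ with $\varepsilon_1^2=c_2p/m$. For small $c_2$ these functions belong to $\F$, and $\|f^{(i)}-f^{(j)}\|_2^2\ge c\varepsilon_1^2$ for $i\ne j$. The window contains at least $c|W|\ge cp$ independent cells. For small $c_1$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$, all the distances $\|f^{(i)}-f^{(j)}\|_W^2$ exceed $c\varepsilon_1^2$. Given $Z$, the Kullback--Leibler divergences are at most $Cm\varepsilon_1^2=Cc_2p$. Fano's inequality, applied conditionally on $Z$ with $c_2$ small, finishes the proof.\qed

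\section{Proof of Theorem \ref{th:up}}
We first analyse the statistic \eqref{eq:M}.

\begin{lemma}\label{le:M}
Let $H$ be a fixed admissible matrix and $M=E\hat M(H)$. Then $M$ has rank at most $q$,
\[
M\succeq H^{1/2}\Psi(H)H^{1/2}\qquad\mbox{and}\qquad E\|\hat M(H)-M\|\le Ck^5\delta_0^\beta .
\]
\end{lemma}

\begin{proof}
Let $R/2\le|v|\le R$, and note that $R\le1/2$. By (A.2), $c\delta I\preceq\Gamma(v)\preceq\delta I$. The matrix $G=H^{-1}-\delta^{-1}I$ is positive semidefinite of rank at most $q$, and $H_v^{-1}=\Gamma(v)^{-1}+G$. Hence
\begin{equation}\label{eq:Hv}
cH\preceq H_v\preceq H,\qquad H_v\preceq\Gamma(v),\qquad\operatorname{rank}\{\Gamma(v)-H_v\}\le q .
\end{equation}
The pair $(Z(u),Z(u+v))$ has density $\varphi_{\Gamma(v)}$. By the Mecke formula, $M$ is therefore an average over $v$ of the matrices $H^{1/2}\Psi(H_v)H^{1/2}$. The first two claims follow from Lemma \ref{le:phi}(i).

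\emph{The weights.} The weight $w_v$ is a product of a factor in $y$ and a factor in $x$. The first is
\[
\det\{I+\Gamma(v)G\}^{1/2}e^{-y^TGy/2}\le\det(I+\delta G)^{1/2}\le\Lambda:=(\delta/\delta_0)^{q/2}.
\]
The second is at most $e^{x^TFx/2}$, where $F=\{2I-\Gamma(v)\}^{-1}-(2I-H_v)^{-1}$. By \eqref{eq:Hv}, $F$ is positive semidefinite, with rank at most $q$ and norm at most $\delta$. Under $\varphi_{H_v}$ the covariance of $x$ is at most $2I$, so $E_{H_v}e^{kx^TFx}\le(1-4k\delta)^{-q/2}\le2^{q/2}$. For $2\le j\le k$ and any $\zeta\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:w}
E_{\Gamma(v)}[w_v^j\zeta]=E_{H_v}[w_v^{j-1}\zeta]\le C\Lambda^{j-1}(E_{H_v}\zeta^2)^{1/2}.
\end{equation}

\emph{The scores.} Under $\varphi_{H_v}$, the matrix $2U_v$ is a difference of two matrices $V(\xi\xi^T-I)V^T$ with $\xi$ standard normal in $\R^p$. Here $V$ is $H^{1/2}(2I-H_v)^{-1/2}$ or $H^{1/2}H_v^{-1/2}$, and $\|V\|\le C$ by \eqref{eq:Hv}. For unit vectors $b$ it follows that
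\begin{equation}\label{eq:U}
(E_{H_v}|U_vb|^4)^{1/2}\le Cp,\qquad(E_{H_v}\|U_v\|^{2k})^{1/2}\le(Ckp)^k .
\end{equation}

\emph{The sum.} Let $\Xi_i$ be the contribution of cell $i$ to $P\hat M(H)$, and let $N_i$ be the number of events in that cell. There are at most $N_i^2$ terms, so
\[
|\Xi_ib|^2\le N_i^2\sum|w_vU_vb|^2,\qquad\|\Xi_i\|^k\le N_i^{2k}\sum\|w_vU_v\|^k .
\]
Apply the Mecke formula conditionally on $Z$. It replaces $N_i$ by $N_i+2$, where $N_i$ is Poisson with mean at most one, so that $E[(N_i+2)^{2j}\mid Z]\le(Cj)^{2j}$. With \eqref{eq:w} and \eqref{eq:U} we obtain
\[
\Big\|\sum_iE\Xi_i^2\Big\|\le CP\Lambda p,\qquad\sum_iE\|\Xi_i\|^k\le P(Ck^3p\Lambda)^k .
\]
As $P\le m\le e^k$, the second bound gives $(E\max_i\|\Xi_i\|^2)^{1/2}\le Ck^3p\Lambda$. By \eqref{eq:tropp},
\[
E\|\hat M(H)-M\|\le C(kp\Lambda/P)^{1/2}+Ck^4p\Lambda/P .
\]
Finally $P\ge c\tau^2JR^d\ge c\,m_2\delta^{D/2}/k$. Since $\delta_0\le\delta\le1$,
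\[
\frac{p\Lambda}P\le\frac{Ckp}{m_2\,\delta^{(D-q)/2}\delta_0^{q/2}}\le\frac{Ckp}{m_2\,\delta_0^{D_*/2}}=Ck\delta_0^{2\beta}.\qedhere
\]
\end{proof}

\emph{Step 1: the loop ends.} We have $H_t\preceq\tilde H_t\preceq2H_t$. By construction, $H_{t+1}$ is admissible unless its norm exceeds $\bar\delta$. Let $\pi(H)$ be the product of the $q+1$ smallest eigenvalues of $H$. Then $1/\pi(H)$ is the norm of the $(q+1)$-th exterior power of $H^{-1}$. Now
\[
\tilde H_t^{-1}=H_t^{-1/2}(2I-\Pi_t)^{-1}H_t^{-1/2},
\]
and the middle factor has $q$ eigenvalues equal to $1$ and the others equal to $1/2$. Its exterior power has norm $1/2$. By submultiplicativity, $\pi(H_{t+1})=\pi(\tilde H_t)\ge2\pi(H_t)$. Hence $\|H_t\|^{q+1}\ge2^t\delta_0^{q+1}$, and the loop ends within $T$ steps. Each step needs a bounded number of $p\times p$ matrix operations per pair of events, so the running time is polynomial.

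\emph{Step 2: each iteration loses little of $\Phi$.} Condition on the first $t$ batches, and suppose that the loop has not ended. Let $M_t$ be the conditional mean of $\hat M(H_t)$ and $\varepsilon_t=\|\hat M(H_t)-M_t\|$. By Weyl's inequality the $(q+1)$-th largest eigenvalue of $\hat M(H_t)$ is at most $\varepsilon_t$. So the positive semidefinite matrix $(I-\Pi_t)M_t(I-\Pi_t)$ has norm at most $2\varepsilon_t$, and its rank is at most $q$. Since $H_{t+1}\preceq\tilde H_t\preceq I$, Lemmas \ref{le:phi}(ii) and \ref{le:M} give
\begin{align*}
\Phi(H_t)-\Phi(H_{t+1})&\le\Phi(H_t)-\Phi(\tilde H_t)\le\tr\{H_t^{1/2}\Psi(H_t)H_t^{1/2}(I-\Pi_t)\}\\
&\le\tr\{M_t(I-\Pi_t)\}\le2q\varepsilon_t .
\end{align*}
Summing over at most $T\le Ck$ steps, $E\{\Phi(\delta_0I)-\Phi(\hat H)\}\le Ck^6\delta_0^\beta$.

\emph{Step 3: the selected combinations.} Take $\Pi=\hat A\hat A^T$ in Lemma \ref{le:phi}(iii). Then $\hat H\succeq H_*$, so $\Phi(\hat H)\le\Phi(H_*)$. With $\hat A$ held fixed, define $g(y)=E[f(z)\mid\hat A^Tz=y]$. We get
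\begin{equation}\label{eq:app}
E\|f-g(\hat A^T\cdot)\|_2^2\le Ck^7\delta_0^\beta .
\end{equation}

\emph{Step 4: the kernel estimator.} Condition on $\hat A$, which is independent of the last batch. We have $g(y)=E\rho(A^T\hat Ay+A^T(I-\Pi)z)$ and $\|A^T\hat A\|\le1$, so $g$ satisfies the same H\"older bounds as $\rho$. Before truncation $E\hat\rho=K_h*g$, and the bias is at most $Ch^\beta$. The cells are independent and $\tau\le1$. Hence, for $|y|\le C\sqrt k$,
\[
\operatorname{Var}\hat\rho(y)\le\frac2{\tau J}\int\frac{K_h(y-y')^2}{\phi(y')}\,dy'\le\frac{Ck}{mh^q\phi(y)} .
\]
The other values of $y$ have Gaussian measure at most $1/m$, and there the truncated estimator errs by at most one. Therefore
\begin{equation}\label{eq:ker}
E\|\hat\rho-g\|_2^2\le Ck^{1+q/2}m^{-2\beta/(2\beta+q)}\le Ck^{1+q/2}\delta_0^\beta ,
\end{equation}
where we used $m_2\le m$ and $D_*\ge q$.

For every $u\in W$, the vector $Z(u)$ is independent of the slab used to build $\hat\lambda(u)$, because $\ell/6\ge c_0$ for large $m$. So the $\MISE$ is at most twice the sum of the bounds \eqref{eq:app} and \eqref{eq:ker}.\qed

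\section{Proof of Theorem \ref{th:low}}
Suppose that such an estimator and such an $\eta$ exist. We build an algorithm that contradicts (LWE). Throughout, $n$ is large.

\emph{Step 1: parameters.} Let $\mu=\nu+d/2$. Fix an integer $B$ with $B\kappa\ge1$ and $B\eta>2\beta(\mu+5)$. Take $m=n^B$, so that $p\ge n$ and $m_2\ge1$, and put
\[
\omega=n^{\mu+5}m_2^{1/(4\beta+D)},\qquad\epsilon=c_1\omega^{-\beta},\qquad\sigma=n^{\mu+4}/\omega,\qquad\Delta=n^2/\omega ,
\]
with $c_1\le1$ a small constant. Then $\sigma\le1/n$ and
\begin{equation}\label{eq:par}
\epsilon^2\le\sigma,\qquad m_2\epsilon^4\sigma^D\to0,\qquad m^{-\eta}m_2^{-\alpha}=o(\epsilon^2).
\end{equation}
The first relation uses $\beta\ge1/2$. For $s\in\mathbb Z^n$, padded with zeros to length $p$, let
\[
\psi_s(z)=\cos(2\pi s^Tz/\Delta),\qquad f_s=(1+\epsilon\psi_s)/2 .
\]
If $|s|\le2n$, the frequency $2\pi|s|/\Delta$ is at most $\omega$, so $f_s\in\F$ when $c_1$ is small.

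\emph{Step 2: sites and clusters.} Draw a homogeneous Poisson process of rate $\tau$ on $W$, whose points we call sites, and an independent uniform point $u_0$. Join points at distance at most $1/n$, and call the connected components clusters. The expected number of connected sets of $B+2$ sites is $O(mn^{-d(B+1)})=o(1)$. So, with probability tending to one, there are at most $2m$ sites, every cluster has at most $B+1$ points, and $u_0$ is alone in its cluster. Otherwise the algorithm rejects.

Let $Y$ be one coordinate of $Z$. Call a finite set $S$ \emph{regular} if, for each $u\in S$, the conditional standard deviation of $Y(u)$ given $Y$ on $S\setminus\{u\}$ is at least $\sigma$. Singletons and subsets of regular sets are regular. Regularity depends only on the locations.

We claim that the sum over all irregular subsets of clusters with at most $B+1$ sites satisfies
\begin{equation}\label{eq:irr}
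E\sum_{S}\epsilon^{2|S|}\to0 .
\end{equation}
Fix $j-1\ge1$ locations. The unit sphere of the span of their variables $Y$ in $L^2$ has a $\sigma$-net of size $C\sigma^{-(j-2)}$. If $Y(u)$ is within $\sigma$ of that span, it is within $3\sigma$ of a point of the net. By (A.2), the locations $u$ that correspond to one point of the net form a set of diameter at most $C\sigma^{1/\gamma}$. So all these $u$ have volume at most $C\sigma^{D-j+2}$. The clusters have diameter less than one, and the Mecke formula bounds the left side of \eqref{eq:irr} by
\[
C\sum_{j=2}^{B+1}\tau^j|W|\epsilon^{2j}\sigma^{D-j+2}\le Cm_2\epsilon^4\sigma^D\sum_{j=2}^{B+1}(\epsilon^2/\sigma)^{j-2}.
\]
This tends to zero by \eqref{eq:par}.

\emph{Step 3: selecting sites.} In each cluster $\mathcal C$ of sites, independently, draw a subset $\mathcal I$ with
\[
\mathbb P(\mathcal I=S)=\sum_{S\subseteq S'\subseteq\mathcal C,\ S'\ \mathrm{regular}}(-1)^{|S'\setminus S|}\epsilon^{|S'|}.
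\]
This is a version of the measure of Shearer (1985). The expression vanishes for irregular $S$. For regular $S$ it is at least $\epsilon^{|S|}\{2-(1+\epsilon)^{B+1}\}\ge0$. M\"obius inversion gives
\begin{equation}\label{eq:sel}
\mathbb P(\mathcal I\supseteq S)=\epsilon^{|S|}1_{\{S\ \mathrm{regular}\}},
\end{equation}
and the case $S=\emptyset$ shows that the total mass is one. The \emph{selected} points $u_0,u_1,\dots$ are $u_0$ and the members of these subsets.

We claim that at every selected point the conditional standard deviation of $Y$, given its values at the other selected points, is at least $n\Delta$. For a finitely supported signed measure $\theta$, (A.3) shows that $\operatorname{Var}\int Yd\theta$ is comparable with $\int|\hat\theta(\xi)|^2(1+|\xi|)^{-2\mu}d\xi$. The bound $1+|\xi'|\le(1+|\xi|)(1+|\xi-\xi'|)$ and Young's inequality give, for smooth compactly supported $\zeta$,
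\[
\operatorname{sd}\Big(\int\zeta Yd\theta\Big)\le C\operatorname{sd}\Big(\int Yd\theta\Big)\int|\hat\zeta(\xi)|(1+|\xi|)^\mu d\xi .
\]
Let $\zeta_0$ be smooth and supported in the unit ball, with $\zeta_0(0)=1$. For a cluster $\mathcal C$ take $\zeta=1-\prod_{u\in\mathcal C}\{1-\zeta_0(n(\cdot-u))\}$. It equals one on $\mathcal C$ and zero on the other clusters. The function $\zeta(\cdot/n)$ has bounded derivatives and a support of bounded diameter, so the last integral is at most $Cn^\mu$. Now let $\int Yd\theta$ be the prediction residual at a selected point of $\mathcal C$. Then $\int\zeta Yd\theta$ is the residual of a predictor that uses only the selected points of $\mathcal C$, and its standard deviation is at least $\sigma$ by regularity. Hence $\operatorname{sd}(\int Yd\theta)\ge cn^{-\mu}\sigma=cn^2\Delta$, which proves the claim.

\emph{Step 4: the algorithm.} Give each selected point $u_i$ a sample $(a_i,b_i)$, with the entries of $a_i$ in $\{0,\dots,Q-1\}$. Put $\xi_i=(a_i+V_i)/Q$, with $V_i$ uniform on $[0,1)^n$. Then $\xi_i$ is uniform on $[0,1)^n$.
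\begin{enumerate}
\item Generate $Z(u_0),Z(u_1),\dots$ in turn. Each coordinate is drawn from its Gaussian law given its earlier values. For $j\le n$ we condition also on $Z_j(u_i)/\Delta\equiv\xi_{ij}$ modulo one, which gives a one-dimensional discrete Gaussian law.
\item Keep a selected site $u_i$, $i\ge1$, with probability $\{1+\cos(2\pi b_i/Q)\}/2$. Keep any other site with probability $1/2$. The sites that are kept form $X$.
\item Run the estimator on $X$ and $u_0$. Answer its requests for $Z$ by Gaussian simulation, conditionally on all the values generated so far.
\item Put $t=\{2\hat\lambda(u_0)/\tau-1\}/\epsilon$. Accept if $|t-\cos(2\pi b_0/Q)|\le1/10$.
\end{enumerate}
Since $|W|\le m^2$, the running time is polynomial in $n$.

\emph{Step 5: the null case.} Here $b_0$ is uniform and independent of $t$. The cosine of a uniform angle falls in a given interval of length $1/5$ with probability at most $\arccos(4/5)/\pi<1/4$. So the algorithm accepts with probability at most $1/4$ for large $n$.

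\emph{Step 6: the planted case.} With probability tending to one $|s|\le2n$, and we fix such an $s$. We modify the experiment three times. Each modification changes the acceptance probability by $o(1)$, uniformly in $s$.

First, $s$ has integer entries, so modulo one
\[
b_i/Q-s^TZ(u_i)/\Delta\equiv(e_i-s^TV_i)/Q .
\]
The right side has mean absolute value at most $Cn^{3/2}/Q$, and $mn^{3/2}/Q\to0$. We may therefore replace $\cos(2\pi b_i/Q)$ by $\psi_s(Z(u_i))$ in item 2. For the same reason it is enough to show that $|t-\psi_s(Z(u_0))|\le1/20$ with probability tending to one.

Secondly, consider a normal variable with standard deviation at least $n\Delta$. By Poisson summation, the fractional part of its quotient by $\Delta$ has a density within $3e^{-2\pi^2n^2}$ of one. Drawing this fractional part uniformly, and then the variable from its conditional law, reproduces the normal law up to $e^{-n}$ in total variation. By Step 3 this applies to each of the at most $n(2m+1)$ constrained draws. We may therefore take $Z$ to be an exact copy of the covariate field, independent of the sites, of $u_0$ and of the selection.

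Thirdly, condition on $Z$, the sites and $u_0$, and average over the selection. Let $y_u=1$ if site $u$ is kept and $y_u=-1$ otherwise. The clusters are independent. By \eqref{eq:sel}, the signs in a cluster $\mathcal C$ have probabilities
\[
2^{-|\mathcal C|}E\prod_{u\in\mathcal I}\{1+y_u\psi_s(Z(u))\}
=2^{-|\mathcal C|}\sum_{S\subseteq\mathcal C\ \mathrm{regular}}\epsilon^{|S|}\prod_{u\in S}y_u\psi_s(Z(u)).
\]
If instead each site were kept independently with probability $f_s(Z(u))$, we would obtain the same sum over all $S\subseteq\mathcal C$, and each probability would be at least $2^{-|\mathcal C|-1}$. By Parseval's identity on $\{-1,1\}^{\mathcal C}$, the chi-squared divergence of the first law from the second is at most $2\sum_{S\ \mathrm{irregular}}\epsilon^{2|S|}$. This also bounds the Kullback--Leibler divergence, which adds over clusters. By \eqref{eq:irr} and Pinsker's inequality, we may replace the signs by independent thinning.

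After these modifications $X$ is, given $Z$, a Poisson process with intensity $\tau f_s(Z)$, and $u_0$ is an independent uniform point. Consequently
\[
E\{t-\psi_s(Z(u_0))\}^2=4\,\MISE(\hat\lambda)/\epsilon^2\to0
\]
by \eqref{eq:par}. The algorithm accepts in the planted case with probability tending to one. Together with Step 5, this contradicts (LWE).\qed

\end{document}
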